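# DISTRIBUTED ESTIMATION WITH LOCALLY KNOWN NOISE COVARIANCES: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how a network can compute the weights of the optimal least squares estimator when each node knows only its noise variance and its covariances with its neighbors. The noises are Gaussian and Markov with respect to the network. We take the worst case over covariance matrices with condition number at most $\kappa$ and networks whose balls of radius $k$ have at most $Db^k$ nodes, where $D$ is a sufficiently large constant. The problem has a sharp threshold at

$$\left(\frac{\kappa-1}{\kappa+1}\right)^2=\frac{2\sqrt b}{b+1}.$$

Below the threshold, nearly optimal weights can be computed in a number of rounds that does not depend on the network size $N$, with messages of unrestricted size. Above it, every method needs on the order of $\log N$ rounds, and on an infinite network the local covariances need not determine the noise distribution. We give an algorithm that attains the optimal error exponent on both sides. The same threshold governs centralized maximum likelihood estimation of the precision matrix in spectral norm. Logarithmically many samples suffice below it and polynomially many are needed above it, and we find the exact exponent.

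***Index Terms*—** Correlated noises, covariance selection, distributed estimation, locality, maximum likelihood

## 1. INTRODUCTION

A basic goal of distributed estimation is to reach the accuracy of a fusion center through exchanges between neighbors. For independent noises this is well understood [1]. Weng and Djurić [2, 3] treated correlated noises. The method of [2] applies when the noises are Markov with respect to the network, and it requires each node to know its part of the precision matrix. The authors pointed out that nodes are more likely to know covariances. They left open how to obtain the precision matrix from these in a distributed way, and they also asked about the role of network size and connectivity.

When covariances are known between neighbors, this is Dempster's covariance selection problem [4]. On a finite graph its solution is unique [4, 5]. There is a local formula for chordal graphs [6], and general graphs are handled by global iterations [7]. Local estimators are given in [8, 9], but they use covariances between nonadjacent nodes as well. The opposite problem, computing covariances from a well-conditioned sparse precision matrix, is local on every graph by polynomial approximation [10]. Exponential decay of sensitivity is also known for optimization problems composed of local terms [11]. These results do not determine whether covariance selection is local.

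In this paper, we determine when it is, in the worst case over networks of a given growth rate and noises of a given condition number. We find the optimal error exponent of any $r$-round algorithm and show that there is a phase transition. The exact rate and the threshold come from two matching arguments. The upper bound combines the exponential weights of Combes and Thomas [12] with a tensor product inequality. The lower bound uses an exactly solvable family of noises whose local covariances conceal a sign.

We then show that the threshold also applies to centralized estimation. Under eigenvalue bounds alone, the analysis of penalized likelihood in [13] requires $T\gg N\log N$ samples. The logarithmic bounds in [14] assume, among other things, that the inverse Fisher information has bounded row sums. For maximum likelihood on a known graph, we prove that no such assumption is needed below the threshold. Above it, the critical sample size is $N^{\gamma}$ up to subpolynomial factors, for an explicit $\gamma\in(0,1/2)$. The cause is an accumulation of biases of order $1/T$, as in the Neyman–Scott problem [15], although here all degrees are bounded.

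Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the threshold, and Section 5 treats inexact and estimated covariances. A numerical example and conclusions follow in Sections 6 and 7.

Our notation is as follows: $\|Y\|$, $\|Y\|_2$ and $\|Y\|_{\max}$ are the Frobenius norm, the spectral norm and the largest absolute entry of $Y$; $\langle X,Y\rangle=\mathrm{tr}(XY^\top)$; $Y_U$ is the principal submatrix indexed by $U$, and $Y_U^{-1}$ is its inverse; $\otimes$ is the Kronecker product; $\mathrm i=\sqrt{-1}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters $\rho,b,D,\delta$ introduced below. The letter $c$ denotes a sufficiently small positive constant of the same kind.

## 2. PROBLEM FORMULATION

The network is a connected graph $G=(V,E)$. At time $t$, node $i$ observes the $i$th component of

$$y_t=H_t\theta+w_t, \tag{1}$$

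where the $w_t$ are independent zero-mean Gaussian vectors with covariance $\Sigma$ and precision matrix $K=\Sigma^{-1}$. We take the observation of each node to be scalar. The upper bounds extend to vectors of fixed length by treating each component as a node.

Let $\mathcal P$ be the operator that sets to zero all entries indexed by distinct nonadjacent nodes. Let $\mathcal S$ be the space of symmetric matrices $Y$ with $\mathcal PY=Y$. The Markov property means that $K\in\mathcal S$. The *local covariances* are

$$C=\mathcal P\Sigma. \tag{2}$$

If node $i$ uses column $i$ of a matrix $W$ in place of column $i$ of $K$, the recursion of [2] is designed to track

$$\tilde\theta_t(W)=\Big(\sum_{s=1}^tH_s^\top WH_s\Big)^{-1}\sum_{s=1}^tH_s^\top Wy_s. \tag{3}$$

We measure the quality of $W$ by

$$\mathrm{err}(W)=\min_{u\in\mathbb R}\|u\,\Sigma^{1/2}W\Sigma^{1/2}-I\|_2. \tag{4}$$

Suppose $W$ is positive definite. By the Kantorovich inequality [16], the smallest ratio of the Cramér-Rao bound to the variance of (3), over all observation matrices and all linear functions of $\theta$, is $1-\mathrm{err}(W)^2$. Thus $\mathrm{err}(W)^2$ is the worst-case loss of efficiency. A nonsymmetric $W$ can be symmetrized in one round without increasing (4).

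We fix $\rho\in(0,1)$, $b>1$ and $D$, and make the following assumptions:

1. $\|K-I\|_2\le\rho$.
2. For every $k\ge0$, every ball of radius $k$ in $G$ has at most $Db^k$ nodes.

After scaling, Assumption 1 says that the spectrum lies in a known interval whose endpoints have ratio $\kappa=(1+\rho)/(1-\rho)$. Assumption 2 implies bounded degree. Every graph of maximum degree $d\ge3$ satisfies it with $b=d-1$ and $D=3$. Let $\mathcal M_N$ be the set of models $(G,K)$ that have at most $N$ nodes and satisfy both assumptions.

Since $\|uW-K\|_2\le2\,\mathrm{err}(W)$ for the minimizing $u$, we have

$$\Big|\frac{W_{j,i}}{W_{i,i}}-\frac{K_{j,i}}{K_{i,i}}\Big|\lesssim\mathrm{err}(W)\quad\text{whenever }\mathrm{err}(W)\le\frac{1-\rho}{4}. \tag{5}$$

In the other direction, if $\mathcal PW=W$, then bounded degree gives

$$\mathrm{err}(W)\lesssim\|W-K\|_2\lesssim\|W-K\|_{\max}. \tag{6}$$

Communication follows the standard local model [17]. Initially, node $i$ knows the parameters, its neighbors and row $i$ of $C$. In each round it exchanges messages of any size with its neighbors. After $r$ rounds it outputs column $i$ of $W$. We want to determine

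$$\mathcal E(r,N)=\inf_{r\text{-round algorithms}}\ \sup_{(G,K)\in\mathcal M_N}\mathrm{err}(W). \tag{7}$$

The answer involves the numbers $\alpha>0$ and $\gamma$ defined by

$$\cosh\alpha=\frac1{\rho^2},\qquad\gamma=\frac12-\frac{\alpha}{\ln b}. \tag{8}$$

Note that $\gamma>0$ if and only if $\rho^2>2\sqrt b/(b+1)$.

## 3. THE PROPOSED ALGORITHM

Choose $\beta\in(0,\alpha)$ and let

$$m=1-\rho\sqrt{\cosh\beta}>0. \tag{9}$$

In $r$ rounds, node $i$ learns $C_U$ and the subgraph on $U$, where $U$ is the ball of radius $r$ around $i$. Let $f(j)$ be the distance from $i$ to $j$, and define

$$\langle X,Y\rangle_\beta=\sum_{j,k}e^{-\beta(f(j)+f(k))}X_{j,k}Y_{j,k},\qquad\|X\|_\beta^2=\langle X,X\rangle_\beta. \tag{10}$$

Let $\mathcal K$ be the compact convex set of symmetric matrices $W$, indexed by $U$, with $\mathcal PW=W$ and $\|W-I\|_2\le\rho$. Let $\Pi$ be the projection onto $\mathcal K$ in the norm (10), which is computed by a semidefinite program. Starting from $W^{(0)}=I$, node $i$ performs

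$$W^{(l+1)}=\Pi\Big(W^{(l)}+m^2\big(\mathcal P[(W^{(l)})^{-1}]-C_U\big)\Big) \tag{11}$$

for $\lceil162\beta r/m^4\rceil$ steps. It outputs column $i$ of the result, padded with zeros. These steps need no further communication.

## 4. ANALYSIS

In this section, we prove that (11) attains the optimal exponent as $\beta\to\alpha$. All upper bounds in the paper hold for every $D$. All lower bounds assume $D\ge D_0$, where $D_0$ depends only on $b$.

**Theorem 1.** *Let $0<\delta<\alpha$, $D\ge D_0$, $r\ge1$ and $N\ge D_0r$. Then*

$$\min\Big\{1,\ e^{-(\alpha+\delta)r}\sqrt{\min(b^r,N)}\Big\}\ \lesssim\ \mathcal E(r,N)\ \lesssim\ e^{-(\alpha-\delta)r}\sqrt{\min(b^r,N)}. \tag{12}$$

*The upper bound is attained by* (11) *with $\beta=\alpha-\delta$. The lower bound holds even if every node knows $G$.*

Let $r^*(\epsilon,N)$ be the least number of rounds that guarantees error at most $\epsilon$. The theorem gives two regimes.

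- If $\gamma<0$, then $\sup_Nr^*(\epsilon,N)=(1+o(1))\ln(1/\epsilon)/(|\gamma|\ln b)$ as $\epsilon\to0$.
- If $\gamma>0$, then for every $\delta>0$ and every sufficiently small fixed $\epsilon$, the ratio $r^*(\epsilon,N)/\ln N$ is within $\delta$ of $1/(2\alpha)$ for all large $N$.

### 4.1. The upper bound

Let $f$ be an integer-valued function on the indices. We call a real symmetric matrix $W$ *admissible* if $\|W-I\|_2\le\rho$ and $W_{j,k}=0$ whenever $|f(j)-f(k)|>1$. The proof rests on the following lemma.

**Lemma 1.** *Let $W,W'$ be admissible, $\Delta=W'-W$ and $\Gamma=W^{-1}-W'^{-1}$. For $0<\beta<\alpha$,*

$$\langle\Delta,\Gamma\rangle_\beta\ge m^2\|\Gamma\|_\beta^2,\qquad m^2\|\Gamma\|_\beta\le\|\Delta\|_\beta\le9\|\Gamma\|_\beta. \tag{13}$$

*Proof:* Write $W=W_0+W_1+W_1^\top$, where $W_0$ contains the entries $(j,k)$ with $f(k)=f(j)$ and $W_1$ those with $f(k)=f(j)+1$. For a complex unit vector $x$, put $u_0=x^*W_0x$ and $u_1=2x^*W_1x$. Conjugating $W$ by the unitary matrix $\mathrm{diag}(e^{\mathrm itf})$ shows that $|u_0-1+\mathrm{Re}(e^{\mathrm it}u_1)|\le\rho$ for all real $t$. Hence

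$$|u_0-1|+|u_1|\le\rho. \tag{14}$$

Let $\Omega=\mathrm{diag}(e^{-\beta f/2})$ and $\tilde W=\Omega W\Omega^{-1}$. The symmetric and antisymmetric parts of $\tilde W$ are

$$W_s=W_0+\cosh(\beta/2)(W_1+W_1^\top),\qquad W_a=\sinh(\beta/2)(W_1-W_1^\top).$$

The matrices $W_s\pm\mathrm iW_a$ are Hermitian, and

$$x^*(W_s\pm\mathrm iW_a)x=u_0+\cosh(\beta/2)\,\mathrm{Re}\,u_1\mp\sinh(\beta/2)\,\mathrm{Im}\,u_1.$$

By (14) and the Cauchy–Schwarz inequality, $\|W_s\pm\mathrm iW_a-I\|_2\le\rho\sqrt{\cosh\beta}=1-m$. It follows that $W_s\pm\mathrm iW_a\succeq mI$ and $\|\tilde W\|_2\le3$. The same holds for $W'$. The symmetric part of $\tilde W\otimes\tilde W'$ therefore satisfies

$$\begin{aligned}W_s\otimes W_s'+W_a\otimes W_a'={}&\tfrac12(W_s+\mathrm iW_a)\otimes(W_s'-\mathrm iW_a')\\&+\tfrac12(W_s-\mathrm iW_a)\otimes(W_s'+\mathrm iW_a')\ \succeq\ m^2I.\end{aligned} \tag{15}$$

Put $Y=\Omega\Gamma\Omega$. Since $\Delta=W\Gamma W'$, we have $\Omega\Delta\Omega=\tilde WY\tilde W'^\top$. This gives the last inequality in (13). By (15), it also gives $\langle\Delta,\Gamma\rangle_\beta=\langle\tilde WY\tilde W'^\top,Y\rangle\ge m^2\|Y\|^2$, which is the first. The remaining one follows from the first by Cauchy–Schwarz. □

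*Proof of the upper bound in Theorem 1:* Let $\Phi(W)=W+m^2\mathcal P[W^{-1}]$. For $W,W'\in\mathcal K$, Lemma 1 gives

$$\|\Phi(W')-\Phi(W)\|_\beta^2=\|\Delta-m^2\mathcal P\Gamma\|_\beta^2\le\|\Delta\|_\beta^2-m^4\|\Gamma\|_\beta^2\le\lambda^2\|\Delta\|_\beta^2,$$

where $\lambda^2=1-m^4/81$.

By the Schur complement formula, $K_U-\Sigma_U^{-1}$ is supported on pairs of nodes with $f=r$. The eigenvalues of $K_U$ and $\Sigma_U^{-1}$ lie in $[1-\rho,1+\rho]$, so both matrices are admissible. Lemma 1 yields

$$m^2\|\Sigma_U-K_U^{-1}\|_\beta\le\|K_U-\Sigma_U^{-1}\|_\beta\le2e^{-\beta r}\sqrt{|U|}.$$

We have $K_U=\Pi(\Phi(K_U)-m^2\mathcal P[K_U^{-1}])$, and $\Pi$ is nonexpansive. Comparing with (11), we get

$$\|W^{(l+1)}-K_U\|_\beta\le\lambda\|W^{(l)}-K_U\|_\beta+2e^{-\beta r}\sqrt{|U|}.$$

The initial error is at most $\sqrt{|U|}$, and $\lambda^l\le e^{-\beta r}$ at the last step. The nonzero entries of column $i$ have weight at least $e^{-\beta}$ in (10). The output therefore satisfies

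$$\max_j|W_{j,i}-K_{j,i}|\lesssim e^{-\beta r}\sqrt{|U|}. \tag{16}$$

Now use $|U|\le\min(Db^r,N)$ and (6). □

### 4.2. The lower bound

We construct a network and a family of noises on it. Fix $\alpha_0>\alpha$, and define $\rho_0\in(0,\rho)$ by $\cosh\alpha_0=\rho_0^{-2}$. In each application, $\alpha_0$ will depend only on $\rho,b,\delta$.

**The tree.** Let $\bar b=\lceil b\rceil$. For integers $h\ge1$ and $0\le h'\le h$, put

$$n_k=\bar b^{\,\lfloor\min(k,h')\ln b/\ln\bar b\rfloor},\qquad b_k=\frac{n_{k+1}}{n_k},\qquad g_k=\sqrt{n_k}\,e^{-\alpha_0k}. \tag{17}$$

Then $b_k\in\{1,\bar b\}$, $b_h=1$ and $n_k\asymp b^{\min(k,h')}$. Take the rooted tree of depth $h$ in which each vertex at level $k<h$ has $b_k$ children. We write $|v|$ for the level of $v$ and $vj$ for its $j$th child.

**The network.** Replace each vertex $v$ by a cluster $A_v\cup B_v$. With $q=b_{|v|}$, the set $A_v$ is a copy of the $2q$ signed unit vectors $\{\pm e_1,\dots,\pm e_q\}$, and $B_v$ is a copy of $\{\pm1\}^q$. There are two kinds of edges.

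- For each tree edge $\{v,w\}$, the sets $A_v\cup A_w$ and $B_v\cup B_w$ are cliques.
- Nodes $a\in A_v$ and $s\in B_v$ are joined by a *cross edge* if $a^\top s=1$.

Since $n_{k+j}/n_k\le\bar b\,b^j$, a ball of radius $k$ in the tree has at most $\bar b\,b^{k+2}/(b-1)^2$ vertices. Cluster sizes are bounded in terms of $b$. Hence Assumption 2 holds for a suitable $D_0$, even if one more node is attached within each cluster.

**The noises.** Define orthonormal vectors supported on $A_v$, and orthonormal vectors supported on $B_v$, by

$$\phi_{v,0}(a)=\frac1{\sqrt{2q}},\quad\phi_{v,j}(a)=\frac{a_j}{\sqrt2},\qquad\psi_{v,0}(s)=2^{-q/2},\quad\psi_{v,j}(s)=2^{-q/2}s_j,$$

where $1\le j\le q$. On $A=\bigcup_vA_v$, let

$$J_A=\sum_{|v|<h}\sum_j\big(\phi_{v,j}\phi_{vj,0}^\top+\phi_{vj,0}\phi_{v,j}^\top\big).$$

Define $J_B$ on $B=\bigcup_vB_v$ in the same way from the $\psi$'s, and put

$$P=\frac{I+\rho_0J_A}{1-\rho_0^2},\qquad Q=\frac{I-\rho_0J_B}{1-\rho_0^2}.$$

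We have $J_A^3=J_A$, and $J_A^2$ is block diagonal over clusters. So $P^{-1}$ is a linear combination of $I,J_A,J_A^2$ and is supported on the graph. Its eigenvalues belong to $\{1\pm\rho_0,\,1-\rho_0^2\}$. The same is true of $Q^{-1}$.

For an $A\times B$ matrix $X$ supported on the cross edges, define

$$K_X=\begin{bmatrix}P^{-1}&X\\X^\top&Q^{-1}+X^\top PX\end{bmatrix},\qquad K_X^{-1}=\begin{bmatrix}P+PXQX^\top P&-PXQ\\-QX^\top P&Q\end{bmatrix}. \tag{18}$$

The second formula is checked by multiplication. We have $K_X\in\mathcal S$, and Assumption 1 holds when $\|X\|_2\le c$. Replacing $X$ by $-X$ changes no local covariance except on the cross edges. There the covariances are proportional to

$$\mathcal LX=(1-\rho_0^2)^2\,\mathcal P(PXQ)=X-\rho_0^2\,\mathcal P(J_AXJ_B). \tag{19}$$

The last equality holds because $J_AX$ and $XJ_B$ vanish within each cluster.

To compute $\mathcal L$, let $F_{v,j}$ be the matrix with entry $2^{-q/2}$ on the $2^q$ cross edges $(a,s)$ of cluster $v$ with $a=\pm e_j$, and zero elsewhere. These matrices are orthonormal. Define

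$$\mathcal UF_{v,j}=b_{|v|+1}^{-1/2}\sum_lF_{vj,l}\qquad(|v|<h),$$

and let $\mathcal U$ vanish on the orthogonal complement of the $F_{v,j}$ with $|v|<h$. Finally, put

$$\bar F_k=n_{k+1}^{-1/2}\sum_{|v|=k}\sum_jF_{v,j},\qquad Z=\sum_{k=0}^h\sinh\big((k+1)\alpha_0\big)\bar F_k.$$

**Lemma 2.** *We have*

$$\mathcal L=I-\frac{\mathcal U+\mathcal U^*}{2\cosh\alpha_0},\qquad\mathcal LZ=\frac{\sinh((h+2)\alpha_0)}{2\cosh\alpha_0}\,\bar F_h. \tag{20}$$

*Moreover, for $0<x\le c\min_{k\le h}g_k$:*

*(a) The models $K_{xZ}$ and $K_{-xZ}$ satisfy Assumption 1. Their local covariances agree except on the cross edges at level $h$, where they differ by $O(x/g_h)$.*

*(b) If $W_+$ and $W_-$ have the same column $i$ for some $i\in A_{\mathrm{root}}$, then for at least one sign, $\mathrm{err}(W_\pm)\gtrsim x$ under $K_{\pm xZ}$.*

*Proof:* From the definitions,

$$\mathcal P(\phi_{v,j}\psi_{v,j}^\top)=\frac{F_{v,j}}{\sqrt2},\qquad\mathcal P(\phi_{vj,0}\psi_{vj,0}^\top)=\frac{\mathcal UF_{v,j}}{\sqrt2}. \tag{21}$$

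For any $X$ that is block diagonal over clusters, the block diagonal part of $J_AXJ_B$ is

$$\sum_{|v|<h}\sum_j\Big[(\phi_{vj,0}^\top X\psi_{vj,0})\,\phi_{v,j}\psi_{v,j}^\top+(\phi_{v,j}^\top X\psi_{v,j})\,\phi_{vj,0}\psi_{vj,0}^\top\Big]. \tag{22}$$

For $X$ supported on the cross edges, (21) and (22) give $\mathcal P(J_AXJ_B)=\frac12(\mathcal U^*+\mathcal U)X$. This proves the first identity in (20).

Next, $\mathcal U\bar F_k=\bar F_{k+1}$ and $\mathcal U^*\bar F_k=\bar F_{k-1}$, with $\bar F_{-1}=\bar F_{h+1}=0$. The second identity then follows from

$$2\cosh\alpha_0\,\sinh((k+1)\alpha_0)=\sinh(k\alpha_0)+\sinh((k+2)\alpha_0).$$

The entries of $Z$ on the cross edges at level $k$ are $\asymp1/g_k$, and $Z$ is block diagonal with blocks of bounded size. Hence $\|xZ\|_2\lesssim x/\min_kg_k$, and (a) follows from (18)–(20).

For (b), take a cross edge $\{i,j\}$. The ratios $K_{j,i}/K_{i,i}$ in the two models have opposite signs and magnitude $\asymp x$. Now apply (5). □

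*Proof of the lower bound in Theorem 1:* Take $\alpha_0=\alpha+\delta/2$ and $h=r+1$. The network has $O(rb^{h'})$ nodes. Since $N\ge D_0r$, we can choose $h'$ so that it has at most $N$ nodes and $n_h\gtrsim\min(b^r,N/r)$.

The function $\frac12\min(k,h')\ln b-\alpha_0k$ is concave in $k$, so $\min_kg_k\gtrsim\min(1,g_h)$. Let $x=c\min_kg_k$. By Lemma 2(a), all nodes within distance $r$ of a node $i\in A_{\mathrm{root}}$ have the same inputs under $K_{xZ}$ and $K_{-xZ}$. Node $i$ therefore gives the same output in both models. By Lemma 2(b),

$$\mathcal E(r,N)\gtrsim\min\Big\{1,\ e^{-\alpha_0r}\sqrt{\min(b^r,N/r)}\Big\}.$$

Since $r^{-1/2}\gtrsim e^{-\delta r/2}$, the proof is complete. □

The same arguments locate the point at which Dempster's uniqueness theorem fails on infinite networks. Here $K$ is a bounded operator on $\ell^2(V)$.

**Theorem 2.** *Consider infinite networks and Markov precision operators that satisfy Assumptions 1 and 2. If $\gamma<0$, the local covariances determine $K$ within this class. If $\gamma>0$ and $D\ge D_0$, some network in the class carries two different such operators with identical local covariances.*

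*Proof:* The Schur complement formula holds for bounded, boundedly invertible positive operators, so (16) remains valid. If $\gamma<0$, choose $\beta\in(\frac12\ln b,\alpha)$ and let $r\to\infty$. This recovers $K$ from $C$.

If $\gamma>0$, choose $\alpha_0\in(\alpha,\frac12\ln b)$ and take $h=h'=\infty$. Then $Z$ is a bounded operator and $\mathcal LZ=0$ entrywise. By (18), $K_{xZ}$ and $K_{-xZ}$ have the same local covariances, and both satisfy Assumption 1 for small $x$. □

## 5. ANALYSIS WITH INEXACT COVARIANCES

We now allow centralized computation and ask how accurately $C$ must be known. Fix $\delta>0$ and put

$$\Lambda_N=\begin{cases}1,&\gamma<0,\\N^{\gamma+\delta},&\gamma\ge0.\end{cases}$$

On the positive definite elements of $\mathcal S$, the map $W\mapsto\mathcal P[W^{-1}]$ is the gradient of $\ln\det W$, whose Hessian is negative definite. The map is therefore injective and a local diffeomorphism.

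**Theorem 3.** *(a) Let $(G,K)\in\mathcal M_N$, $C'\in\mathcal S$ and $\|C'-C\|_{\max}\le\eta\le c/\Lambda_N$. Then there is a positive definite $K'\in\mathcal S$ with $\mathcal P[K'^{-1}]=C'$, and $\|K'-K\|_2\lesssim\eta\Lambda_N$.*

*(b) Let $\gamma>0$, $D\ge D_0$ and $N\ge1/c$. Any rule that computes $W$ from $G$ and from local covariances known to within $\eta$ has worst-case error $\gtrsim\min\{1,\eta N^{\gamma-\delta}\}$ over $\mathcal M_N$.*

*Proof:* (a) Choose $\beta<\alpha$ so close to $\alpha$ that

$$\sum_{k\ge0}e^{-2\beta k}\min(Db^k,N)\lesssim\Lambda_N^2.$$

This is possible because the sum is bounded when $2\beta>\ln b$ and is $O(N^{1-2\beta/\ln b})$ when $2\beta<\ln b$. Then choose $\rho_1>\rho$ with $\rho_1^2\cosh\beta<1$.

Suppose that $W\in\mathcal S$ and $\|W-K\|_2\le\rho_1-\rho$. Apply Lemma 1 to $K$ and $W$, with $\rho_1$ in place of $\rho$ and with $f$ the distance from any node. It gives $\|\Delta\|_\beta^2\lesssim\langle\Delta,\mathcal P\Gamma\rangle_\beta$, and so $\|\Delta\|_\beta\lesssim\Lambda_N\|\mathcal P\Gamma\|_{\max}$. Since the node is arbitrary,

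$$\|W-K\|_2\lesssim\Lambda_N\|\mathcal P[W^{-1}]-C\|_{\max}. \tag{23}$$

Consider the set of $t\in[0,1]$ for which $C+t(C'-C)$ has a preimage $W$ with $\|W-K\|_2\le(\rho_1-\rho)/2$. It contains $0$ and is closed by compactness. It is open by the local diffeomorphism property and (23), because $\eta\Lambda_N\le c$. So it contains $1$, and (23) gives the bound.

(b) Choose $\alpha_0>\alpha$ such that

$$\gamma_0=\frac12-\frac{\alpha_0}{\ln b}>\max(0,\gamma-\delta). \tag{24}$$

Take $h'=h$, with $h$ as large as $N$ permits. Then $g_k\asymp b^{\gamma_0k}$ and $g_h\asymp N^{\gamma_0}$. For $x=c\min(1,\eta g_h)$, the local covariances of $K_{xZ}$ are within $\eta$ of those of $K_{-xZ}$. Lemma 2(b) gives the claim. □

Next, let $S$ be the sample covariance matrix of $T$ independent noise vectors, with the mean known to be zero. The maximum likelihood estimate $\hat K$ is the positive definite element of $\mathcal S$ with $\mathcal P[\hat K^{-1}]=\mathcal PS$, when such an element exists [4, 6].

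**Theorem 4.** *(a) Let $(G,K)\in\mathcal M_N$, $N\ge2$ and $T\ge c^{-1}\Lambda_N\ln N$. With probability at least $1-1/N$, $\hat K$ exists and*

$$\|\hat K-K\|_2\lesssim\sqrt{\frac{\ln N}{T}}+\frac{\Lambda_N\ln N}{T}. \tag{25}$$

*(b) Let $\gamma>0$, $D\ge D_0$ and $N,T\ge1/c$. There is a model in $\mathcal M_N$ for which, with probability at least $1/3$, $\hat K$ exists and*

$$\|\hat K-K\|_2\gtrsim\mathrm{err}(\hat K)\gtrsim\min\Big\{1,\frac{N^{\gamma-\delta}}{T}\Big\}. \tag{26}$$

Thus, for $\gamma>0$ and $T=\lceil N^a\rceil$ with $a>0$, maximum likelihood is uniformly consistent if $a>\gamma$ and is not if $a<\gamma$. In contrast, the local estimator of [8] inverts the sample covariance of each closed neighborhood, a matrix of bounded size, and is consistent once $T/\ln N\to\infty$. Above the threshold, the centralized estimator can therefore need exponentially more samples than the local one.

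*Proof of Theorem 4(a):* Define $\mathcal HY=\mathcal P(\Sigma Y\Sigma)$ on $\mathcal S$. This operator is self-adjoint with eigenvalues at least $1/4$. Let

$$\Delta_1=-\mathcal H^{-1}\mathcal P(S-\Sigma).$$

Each entry of $\Delta_1$ has the form $\langle Y,S-\Sigma\rangle$ with $\|Y\|\le4$. It is thus an average of $T$ independent centered Gaussian quadratic forms with bounded subexponential norm. Bernstein's inequality [18] gives

$$\Pr\big(|(\Delta_1)_{j,k}|>u\big)\le2e^{-cT\min(u,u^2)}. \tag{27}$$

Hence $\|\Delta_1\|_2\lesssim\sqrt{\ln N/T}$ with probability at least $1-1/N$. On this event, expanding the inverse gives

$$\|\mathcal P[(K+\Delta_1)^{-1}]-\mathcal PS\|_{\max}\lesssim\frac{\ln N}{T}.$$

Apply Theorem 3(a) to the model $K+\Delta_1$, with a slightly larger $\rho$ and with $\delta/2$ in place of $\delta$. □

For part (b), we compare two networks that differ only at the leaves. We show that their estimates disagree at the root, so one of them must be inaccurate.

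Use the network $G$ of Section 4.2 with $h'=h\ge2$ and $\alpha_0$ as in (24), so that $g_k\asymp n_k^{\gamma_0}\asymp b^{\gamma_0k}$. The true precision matrix is $K=K_X$, where

$$X=\xi\sqrt{n_h}\,\bar F_{h-1}=\xi\sum_{|v|=h-1}\sum_jF_{v,j}$$

and $\xi>0$ is small. Until $\xi$ is fixed, the hidden constants do not depend on it. By (18), $\Sigma$ vanishes between clusters at tree distance greater than three.

At a leaf $v$, both $A_v$ and $B_v$ are copies of $\{\pm1\}$. The nodes $a_v=+1\in A_v$ and $s_v=-1\in B_v$ are not adjacent. By (18), (21) and (22),

$$\Sigma_{a_v,s_v}=\frac{\rho_0^2\,\xi}{\sqrt8\,(1-\rho_0^2)^2}. \tag{28}$$

Form $G'$ by adding to each leaf cluster a node $o_v$ adjacent to $a_v$ and $s_v$. The new nodes carry independent standard Gaussian noises, so the true precision matrix on $G'$ is $K\oplus I$.

For a matrix $Y$ on either network, let $|Y|_v$ be the Frobenius norm of its rows in cluster $v$. Put

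$$[Y]_{k,p}=\Big(\frac1{n_k}\sum_{|v|=k}|Y|_v^p\Big)^{1/p},$$

with the maximum when $p=\infty$. Let $\mathcal H_0$ denote $\mathcal H$ at $\xi=0$.

**Lemma 3.** *For small $\xi$, on both networks, and for all $Y\in\mathcal S$ and $1\le p\le\infty$,*

$$\max_kg_k[\mathcal H^{-1}Y]_{k,p}\lesssim\sum_lg_l[Y]_{l,p}. \tag{29}$$

*The same bound holds for $\mathcal H^{-1}-\mathcal H_0^{-1}$ with an extra factor $\xi$ on the right.*

*Proof:* Call the two norms in (29) the max norm and the sum norm. Call a linear map *local* if its output at each cluster is bounded by a constant times its input within a bounded tree distance. Local maps are bounded in both norms, because $n_k$ and $g_k$ change by bounded factors between levels.

At $\xi=0$ the covariance matrix is block diagonal. So $\mathcal H_0$ acts separately on the $AA$, $BB$ and $AB$ blocks, and on the entries that involve a new node. On the last of these it is diagonal, with a bounded inverse.

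The graph on $A$ is chordal. For a positive definite $W$ supported on it, the clique and separator formula [6, Ch. 5] states that

$$W=\sum_{\text{tree edges }\{v,w\}}\big((W^{-1})_{A_v\cup A_w}\big)^{-1}-\sum_v(\deg v-1)\big((W^{-1})_{A_v}\big)^{-1},$$

where the terms are padded with zeros and $\deg v$ is the degree in the tree. Differentiating at $W=P^{-1}$ shows that $\mathcal H_0^{-1}$ is local on the $AA$ block. The $BB$ block is treated in the same way.

On the $AB$ block, $\mathcal H_0=(1-\rho_0^2)^{-2}\mathcal L$. The operator $\mathcal L$ is the identity on the orthogonal complement of all the $F_{v,j}$, and the projection onto their span is local. For $Y$ in the span, let $\nu_k(Y)$ be $n_{k+1}^{1/2-1/p}$ times the $\ell^p$ norm of its $n_{k+1}$ coefficients at level $k$. Then $\nu_k(Y)\asymp\sqrt{n_k}\,[Y]_{k,p}$. The definition of $\mathcal U$ and Hölder's inequality give

$$\nu_{k+1}(\mathcal UY)=\nu_k(Y),\qquad\nu_k(\mathcal U^*Y)\le\nu_{k+1}(Y)\qquad(k<h).$$

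By (20), the Neumann series of $\mathcal L^{-1}$ is therefore dominated by the corresponding series for the shift on $\mathbb Z$. That series has kernel $\coth(\alpha_0)e^{-\alpha_0|k-l|}$, and so

$$e^{-\alpha_0k}\nu_k(\mathcal L^{-1}Y)\le\coth(\alpha_0)\sum_le^{-\alpha_0l}\nu_l(Y).$$

This proves (29) for $\mathcal H_0$.

Finally, $\mathcal H-\mathcal H_0$ is $\xi$ times a local map whose output vanishes outside a bounded number of levels. Its norm from the max norm to the sum norm is therefore $O(\xi)$. A Neumann series in $\mathcal H_0^{-1}(\mathcal H-\mathcal H_0)$ gives both claims. □

*Proof of Theorem 4(b):* Let $\tau_0$ be a small constant, chosen after $\xi$. Take the largest $h$ for which $G'$ has at most $N$ nodes and $\tau:=g_h/T\le\tau_0$. Then $\tau\gtrsim\min\{\tau_0,N^{\gamma_0}/T\}$, and $h$ is large when $N$ and $T$ are large.

*Step 1: a second-order expansion.* On either network, let

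$$\Delta_2=\mathcal H^{-1}\mathcal P(\Sigma\Delta_1\Sigma\Delta_1\Sigma).$$

We claim that with probability at least $0.9$, $\hat K$ exists and

$$\hat K=K+\Delta_1+\Delta_2+R,\qquad|R|_{\mathrm{root}}\lesssim\tau\,(\tau+T^{-1/15}). \tag{30}$$

The network has $O(T^{1/\gamma_0})$ nodes. By (27), for large $T$ we have $\|\Delta_1\|_{\max}\le\eta:=T^{-2/5}$ with probability at least $0.95$.

Take $p=3/\gamma_0$. The finite range of $\Sigma$ and (27) give $\mathrm E\,[\mathcal P(\Sigma\Delta_1\Sigma\Delta_1\Sigma)]_{l,p}\lesssim1/T$ for every $l$. By Lemma 3 and Markov's inequality, with probability at least $0.95$,

$$[\Delta_2]_{k,\infty}\le n_k^{1/p}[\Delta_2]_{k,p}\lesssim\zeta_k:=\tau g_k^{-2/3}\quad\text{for all }k.$$

Assume that both events hold, and write $\Delta=\Delta_1+\Delta_2+R$. The likelihood equation for $K+\Delta$ is equivalent to

$$R=\mathcal H^{-1}\mathcal P\Big[(\Sigma\Delta)^2\Sigma-(\Sigma\Delta_1)^2\Sigma-(\Sigma\Delta)^3(K+\Delta)^{-1}\Big]. \tag{31}$$

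Consider the compact convex set of $R\in\mathcal S$ with $[R]_{k,\infty}\le\tau/g_k$ for all $k$. On this set $\|\Delta\|_2\lesssim\eta+\tau$, so $K+\Delta$ is positive definite with a bounded inverse. Also, $[\Delta-\Delta_1]_{k,\infty}\lesssim\zeta_k$. Since $\Sigma$ and $\Delta$ have finite range, the rows of the bracket in (31) at level $k$ have norm $O(\eta^3+\eta\zeta_k+\zeta_k^2)$. Using $g_h=\tau T\le T$, we obtain

$$\sum_kg_k(\eta^3+\eta\zeta_k+\zeta_k^2)\lesssim\eta^3g_h+\eta\tau g_h^{1/3}+\tau^2\lesssim\tau\,(T^{-1/15}+\tau).$$

By Lemma 3 with $p=\infty$, the right side of (31) maps the set into itself when $\tau_0$ is small and $T$ is large. As in [14], Brouwer's theorem provides a fixed point. It satisfies the bound in (30), and $K+\Delta=\hat K$ by uniqueness.

*Step 2: comparison of the networks.* Use the same samples on the nodes common to $G$ and $G'$, and mark quantities on $G'$ by primes. For a matrix $Y$ with $AB$ block $Y_{AB}$, let $\mu(Y)=\langle Y_{AB},\bar F_0\rangle$.

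The new noises are independent of the old ones, so $\mathcal H'$ is block diagonal and equals $\mathcal H$ on the old entries. Hence $\Delta_1'=\Delta_1$ on those entries. Let $\Sigma_v$ be the covariance matrix of the pair $(a_v,s_v)$. The entries of $\Delta_1'$ between this pair and $o_v$ form the vector $-z_v$, where

$$z_v=\Sigma_v^{-1}\begin{bmatrix}S_{a_v,o_v}\\S_{s_v,o_v}\end{bmatrix},\qquad\mathrm E[z_vz_v^\top]=\frac{\Sigma_v^{-1}}{T}. \tag{32}$$

Padding $z_v$ with zeros, we find on the old entries that

$$\Delta_2'-\Delta_2=\sum_{|v|=h}\mathcal H^{-1}\mathcal P(\Sigma z_vz_v^\top\Sigma).$$

The map $Y\mapsto\mathcal H^{-1}\mathcal P(\Sigma Y\Sigma)$ fixes diagonal matrices, and $\mu$ vanishes on them. Let $\Upsilon_v$ have ones in positions $(a_v,s_v)$ and $(s_v,a_v)$ and zeros elsewhere. Then

$$\mu(\Delta_2')-\mu(\Delta_2)=\omega\sum_{|v|=h}z_{v,1}z_{v,2},\qquad\omega=\mu\big(\mathcal H^{-1}\mathcal P(\Sigma\Upsilon_v\Sigma)\big). \tag{33}$$

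Here $\omega$ and $\Sigma_v$ do not depend on $v$. Indeed, permuting the subtrees of a vertex together with the coordinates of its cluster preserves the model and $\bar F_0$, and such permutations act transitively on the leaves.

*Step 3: the size of the difference.* Let $\Upsilon=\sum_v\Upsilon_v$, so that $n_h\omega=\mu(\mathcal H^{-1}\mathcal P(\Sigma\Upsilon\Sigma))$. The matrix $\mathcal P(\Sigma\Upsilon\Sigma)$ has sum norm $O(g_h)$, and it differs from its value at $\xi=0$ by $O(\xi g_h)$ in that norm. By Lemma 3, $n_h\omega$ is within $O(\xi g_h)$ of its value at $\xi=0$. By (21) and (22), that value is

$$-\rho_0^2\sqrt{\frac{n_h}{8}}\,\langle\mathcal L^{-1}\bar F_{h-1},\bar F_0\rangle=-\sqrt{\frac{n_h}{2}}\,\frac{\sinh(2\alpha_0)}{\sinh((h+2)\alpha_0)}.$$

For the equality, reverse the order of the levels in the second identity of (20) to obtain $\mathcal L^{-1}\bar F_0$. The magnitude of this value is $\asymp g_h$. We now fix $\xi$ small enough that $n_h|\omega|\gtrsim g_h$.

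By (28) and (32), the variables $z_{v,1}z_{v,2}$ have a common mean of magnitude $\asymp1/T$. Their variances are $O(T^{-2})$ by (27). Each is uncorrelated with all but a bounded number of the others, since $\Sigma$ has finite range. For large $h$, Chebyshev's inequality shows that the difference in (33) has magnitude $\gtrsim g_h/T=\tau$ with probability at least $0.9$.

Combine this with (30) on both networks. For small $\tau_0$ and large $T$, with probability at least $0.7$, both estimates exist, have bounded norm, and satisfy $|\mu(\hat K')-\mu(\hat K)|\gtrsim\tau$. One of them then has an entry of magnitude $\gtrsim\tau$ on a cross edge of the root, where the true entry is zero. By (5), its error is $\gtrsim\tau$. For at least one of the two models, this happens with probability at least $0.35$. □

## 6. NUMERICAL EXAMPLE

The values in this section are evaluated from (8). The critical condition number for several growth rates is as follows.

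| Growth rate $b$ | 2 | 4 | 9 | 100 |
|---|---|---|---|---|
| Critical $\kappa$ | 67.9 | 17.9 | 7.87 | 2.60 |

The critical value tends to infinity as $b\to1$, so lattices and other networks of polynomial growth are always below the threshold. It tends to one as $b\to\infty$, so arbitrarily weak correlation can destroy locality if the network grows fast enough.

Take $\rho^2=0.8$, for which $\kappa\approx17.9$ and $\alpha=\ln2$. If $b=2$, then $\gamma=-1/2$, and each additional round asymptotically halves the worst-case loss of efficiency, uniformly in the network size. If $b=16$, then $\gamma=1/4$. A small loss then requires, in the worst case, about $\frac12\log_2N$ rounds and local covariances accurate to about $N^{-1/4}$. Maximum likelihood needs about $N^{1/4}$ samples.

## 7. CONCLUSION

We determined the optimal error exponent for computing the precision matrix of Markov noises from covariances between neighbors, in the worst case for a given growth rate and condition number. The sign of $\gamma$ decides whether the computation is local, whether its solution is unique on infinite networks, whether it is uniformly stable, and whether maximum likelihood succeeds with logarithmically many samples. When $\gamma$ is positive, it is also the exponent of the required accuracy and sample size.

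Several questions remain. We have not settled locality or uniqueness at $\gamma=0$. Our extremal networks have degree much larger than $b$, so the sharp threshold in terms of maximum degree is open. The algorithm collects whole neighborhoods, and the effect of a limit on message size is not addressed. Finally, our loss is a worst case over observation matrices, and fewer rounds may suffice when these matrices are random.
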